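# Extents and Linear Classification with Outliers in Datastreams

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwiegelshohn and Sohler [18] made linear classification feasible in data streams by allowing each point a small perturbation relative to the extent of the data. A single outlier can make this allowance meaningless. We ask what it costs to discard $k$ outliers in every direction before measuring the extent.

The standard summary for this task has $O(k/\gamma^{(d-1)/2})$ points at accuracy $\gamma$, which is optimal among subsets of the input. We show that if points may be repeated, the optimal number of distinct points in every fixed dimension $d\ge2$ is

$$k+\frac{k^{2/(d+1)\pm o(1)}}{\gamma^{(d-1)/2}}.$$

Up to logarithmic factors, this is also the one-pass space complexity. As a consequence we determine the space needed for relaxed perceptron classification with fewer than $k$ mistakes. We also obtain an outlier-robust summary for logistic regression with no multiplicative error.

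## 1 Introduction

A streaming algorithm for classification must discard most of its input before it knows which hyperplanes will matter. In the worst case, even deciding linear separability in the plane takes linear space [18]. Schwiegelshohn and Sohler therefore charge a hyperplane for the loss it incurs after a small perturbation of the points. Their scale for this perturbation is determined, up to a constant factor, by the extent

$$D(w,X):=\max_{p\in X}\langle w,p\rangle-\min_{p\in X}\langle w,p\rangle .$$

They name two drawbacks of their solution: the scale is sensitive to outliers, and the summary is not an explicit point set.

A natural remedy is to trim. For a multiset $X$, let $X_j(w)$ be the $j$th largest of the values $\langle w,p\rangle$, $p\in X$. The *trimmed extent*

$$D_k(w,X):=X_k(w)+X_k(-w)$$

ignores $k-1$ points at either end. The ignored points depend on $w$, so they cannot be removed in advance.

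**Problem 1** (Extents with Outliers)**.** Let $X$ consist of $n\ge 2k$ points of $\mathbb R^d$ and let $0<\gamma\le1$. A multiset $Q$ of points of $X$, with arbitrary multiplicities, is a *$(k,\gamma)$-approximation* if

$$|Q_j(w)-X_j(w)|\le\gamma\, D_k(w,X)\qquad\text{for all } w\in\mathbb R^d \text{ and } j\le k.$$

It is *complete* if $|Q|=n$ and the inequality holds for all $j\le n$. The *size* of $Q$ is its number of distinct points. How small can the size be?

No error is allowed in the rank $j$. Subsets of $X$ achieve size $O(k/\gamma^{(d-1)/2})$ [3]. They cannot do better, as is seen by placing a tiny cluster of $k$ points at each of $\Theta(\gamma^{-(d-1)/2})$ well-separated sites on a sphere. Repetition clearly helps on this instance. We show that it also improves the worst case, and we determine by how much. Throughout, $d\ge2$ and $\eta>0$ are fixed, and implicit constants may depend on both.

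**Theorem 1.** *Every $X$ has a $(k,\gamma)$-approximation of size*
$$O\!\left(k+k^{\frac{2}{d+1}+\eta}\,\gamma^{-\frac{d-1}{2}}\right).$$
*A deterministic 1-pass algorithm computes a $(k,\gamma)$-approximation of an insertion-only stream while storing at most $\operatorname{polylog}n$ times this many points and counters.*

**Theorem 2.** *A deterministic 1-pass algorithm computes a complete $(k,\gamma)$-approximation of an insertion-only stream while storing $\big(k+\gamma^{-\frac{d+1}{2}-\eta}\big)\operatorname{polylog} n$ points and counters.*

Consider any monotone loss, such as the logistic loss. Its sum over a complete approximation lies between the two sums over $X$ obtained by shifting all projections by $\pm\gamma D_k(w,X)$. No factor $1+\epsilon$ appears, and robustness has only an additive cost.

**Theorem 3.** *For all $k$ and $\gamma$ there is an input whose $(k,\gamma)$-approximations all have size*
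$$\Omega\!\left(k+k^{\frac{2}{d+1}-\eta}\,\gamma^{-\frac{d-1}{2}}\right).$$
*This many bits are needed by any randomized 1-pass algorithm that, given one direction $w$ after the stream, returns $X_1(w),\dots,X_k(w)$ up to $\gamma D_k(w,X)$ with probability $2/3$.*

Corollaries 1 and 2 give matching bounds for minimizing the number of misclassified points.

### Related Work

**Extents and Outliers.** For $k=1$, Problem 1 asks for a kernel in the sense of Agarwal, Har-Peled and Varadarajan [2], whose optimal size is $\Theta(\gamma^{-(d-1)/2})$, see [7]. Har-Peled and Wang [12] introduced kernels with outliers. Agarwal, Har-Peled and Yu [3] obtained size $O(k/\gamma^{(d-1)/2})$ by repeatedly peeling off ordinary kernels. To our knowledge this is the best previous bound for small $k$, with or without weights. Peeling also underlies the high-dimensional streaming algorithm of Woodruff and Yasuda [19].

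When all ranks are required, the standard summary is a grid with $O(\gamma^{-d})$ cells, as in the absolute-error range counting of da Fonseca and Mount [10]. The insertion-only sketch of [18] uses $\tilde O(\epsilon^{-3}\gamma^{-d}\log^2 n)$ space and has a multiplicative error as well. Later coresets for logistic regression, such as [15], restrict the input instead of perturbing it.

**Incidences.** A point that is alone in a slab around it cannot be dropped from a complete approximation. In the plane, Theorem 2 therefore contains the theorem of Cohen, Pohoata and Zakharov [8] that at most $\gamma^{-3/2-o(1)}$ points of the unit square can each be isolated in this way by a strip of width $\gamma$.

We take from [8] the use of boxes of point–hyperplane pairs, of uniform subsets, and of a scale at which directions are stable. We also use the high-low method of Roth [17] and of Guth, Solomon and Wang [11]. Lemma 4 is a variant of the incidence theorem of [8], proved here in all dimensions. Our main step, Lemma 5, turns it into a compression statement. Our lower bound adapts a planar number field construction of Pohoata [16].

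## 2 Preliminaries

Points are counted with multiplicity. We set $X_j(w)=-\infty$ for $j>|X|$ and regard two such values as being at distance $0$. The unit ball is $\mathbb B$, and $h_K(w):=\max_{p\in K}\langle w,p\rangle$. Besides the theorems of Helly and John, we use the following results.

* **Outer approximation** [9]. If $K\subseteq d\,\mathbb B$ is a convex body and $\delta\le1$, then some polytope with $O(\delta^{-(d-1)/2})$ facets lies between $K$ and $K+\delta\mathbb B$.
* **Kernels** [2, 7]. Every finite $Y\subseteq d\,\mathbb B$ has a subset $Y'$ of $O(\gamma^{-(d-1)/2})$ points with $h_{Y'}(w)\ge h_Y(w)-\gamma$ for all unit vectors $w$.
* **Packing** [13]. For every finite $P\subset\mathbb R^d$ and $r\ge1$, there are at most $r$ subsets of $P$ such that each intersection of $P$ with a halfspace differs from one of them in $O(|P|r^{-1/d})$ points.
* **Large sieve** [14]. If $\theta_1,\theta_2,\dots$ are $\delta$-separated modulo $1$, then the matrix $(e^{2\pi i\theta_jl})_{j,\,0\le l<N}$ has squared operator norm at most $N+1/\delta$.

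The $k$ largest values of a union come from the $k$ largest values of its parts. This gives the following.

**Fact 1.** If $|A_j(w)-A'_j(w)|\le\Delta$ and $|B_j(w)-B'_j(w)|\le\Delta$ for all $j\le k$, then the same holds for $A\uplus B$ and $A'\uplus B'$.

The next lemma is a form of the packing bound for Macbeath regions due to Arya, da Fonseca and Mount [4]. We include a proof along their lines.

**Lemma 1.** *Let $\mathbb B\subseteq K\subseteq d\,\mathbb B$ be a convex body and let $\delta\le\delta_0$, where $\delta_0\le 1/5$ is a small constant. The shell $\Sigma=(K+\delta\mathbb B)\setminus K$ can be partitioned into $O(\delta^{-(d-1)/2})$ pieces with the following property. If $w$ is a unit vector and a piece $Y$ contains a point $p$ with $\langle w,p\rangle\ge h_K(w)$, then $D(w,Y)\le5\delta$.*

*Proof.* For unit $w$ put $\ell_w(p)=h_K(w)+2\delta-\langle w,p\rangle$. For $p\in\Sigma$ we have $\delta\le\min_w\ell_w(p)\le2\delta$. Define the norm $\|v\|_p=\max_w|\langle w,v\rangle|/\ell_w(p)$, and let $M(p)$ be its ball of radius $1/5$ around $p$.

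Take a maximal disjoint family of regions $M(p_i)$, and assign each $p\in\Sigma$ to an index $i$ with $M(p)\cap M(p_i)\neq\emptyset$. Then $\ell_w(p)/\ell_w(p_i)\in[2/3,3/2]$ for all $w$. So if $\ell_w\le2\delta$ at one point of a piece, then $0\le\ell_w\le 5\delta$ on the whole piece.

It remains to count the regions. For $p\in\Sigma$, let $w_0$ minimize $\ell_w(p)$, and let $w_1,\dots,w_d$ maximize the absolute determinant of the vectors $w_i/\ell_{w_i}(p)$. The affine function $g_p=\sum_{i=0}^d\ell_{w_i}/\ell_{w_i}(p)$ is nonnegative on $K+2\delta\mathbb B$. By Cramer's rule,

$$\|v-p\|_p\le g_p(v)+d\qquad\text{for } v\in K+2\delta\mathbb B. \tag{1}$$

Since $g_p(p)=d+1$ and $g_p(0)\ge1/(2\delta)$, the gradient of $g_p$ has length $\Theta(1/\delta)$. Let $u_p$ be the unit vector opposite to it. Then $\langle u_p,p-v\rangle\ge-O(\delta)$ for $v\in K+2\delta\mathbb B$, so $p+u_p$ is at distance $1\pm O(\delta)$ from $K$. Such points meet only $O(\delta^{-(d-1)/2})$ cells of a grid of side $\sqrt\delta$.

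If $p+u_p$ and $p'+u_{p'}$ share a cell, then
$$\langle u_p,p-p'\rangle+\langle u_{p'},p'-p\rangle\le\tfrac14\|p+u_p-p'-u_{p'}\|_2^2=O(\delta).$$
Hence $g_p(p')=O(1)$, and by (1) the region $M(p')$ lies in a constant dilate of $M(p)$. Applying this to the region of least volume in a cell shows that each cell accounts for $O(1)$ of the disjoint regions. □

## 3 Lower Bounds for Extents and Classification

We reduce from indexing. Alice holds a subset of an $N$-element set and sends one message to Bob, who must decide whether a given element belongs to it. Success probability $2/3$ requires $\Omega(N)$ bits [1].

From now on we write a point as $p=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and a non-vertical hyperplane as $h=(a,b)$. The height of $p$ above $h$ is
$$z(p,h):=y-\langle a,x\rangle-b .$$

**Lemma 2.** *Let $k\le c\gamma^{-(d+1)/2}$ for a small constant $c>0$. There are $\tau>0$, a cube $C\subset\mathbb R^{d-1}$, a set $U\subset C\times\mathbb R$ of $\Omega(k^{2/(d+1)-\eta}\gamma^{-(d-1)/2})$ points, and a hyperplane $h_p$ through each $p\in U$, such that:*

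1. *$\tau\le|z(p',h_p)|\le\tau/(20\gamma)$ for every $p'\in U\cup\{0\}$ other than $p$;*
2. *the origin lies above $h_p$, and at most $\max(1,k-1)$ points of $U$ lie on or below $h_p$.*

*Proof.* Fix a totally real number field of degree $g\ge\max(2,1/\eta)$, viewed as a subfield of $\mathbb R$, with ring of integers $\mathcal O$. Put $M=\lceil k^{1/(g(d+1))}\rceil$. Consider the pairs $(\xi,s)\in\mathcal O^{d-1}\times\mathcal O$ such that

* all conjugates of the coordinates of $\xi$ lie in $[-M,M]$;
* $s$ has trace $0$, and all its conjugates lie in $[-M^2,M^2]$.

Counting lattice points gives $\Theta(M^{g(d-1)+2(g-1)})=O(k)$ such pairs. Keep a constant fraction of them, at most $\max(1,k-1)$ in number.

Let $L=\lfloor c'\gamma^{-1/2}M^{-g}\rfloor$ for a small constant $c'$. If $c$ is small enough, then $L\ge1$. For each kept pair and each $\zeta\in\{1,\dots,L\}^{d-1}$, put $x=\xi+4M\zeta$ and define
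$$p=(x,\ \|x\|_2^2+s),\qquad h_p=(2x,\ s-\|x\|_2^2).$$
Take $C=[0,5LM]^{d-1}$. For any two of these points,
$$z(p',h_p)=\|x'-x\|_2^2+s'-s.$$
If $\zeta'\ne\zeta$, this is at least $2M^2$. The same holds for the origin, which proves the second claim.

If $\zeta'=\zeta$ and $p'\neq p$, the value is a nonzero algebraic integer, because its trace is positive unless $x'=x$. Its conjugates have absolute value at most $4dM^2$, and their product is a nonzero integer. So its absolute value is at least $\tau:=(4dM^2)^{1-g}$.

All the values are $O(L^2M^2)$, which is at most $\tau/(20\gamma)$ for small $c'$. Finally, $|U|=\Omega(\gamma^{-(d-1)/2}M^{2g-2})$. □

*Proof of Theorem 3.* First let $k\le c\gamma^{-(d+1)/2}$. Alice streams her subset of $U$ and $2k$ copies of the origin. To test $p$, Bob queries $w=(a,-1)$, where $a$ is the slope of $h_p$. The permitted error is at most $\tau/10$. If $p$ is present, it has rank at most $k$. Every other point has a projection at distance at least $\tau$ from that of $p$. So Bob learns whether $p$ is present. For the same reason, if all of $U$ is present, an approximation must contain all of $U$.

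For larger $k$, it suffices to prove the bound $\Omega(k)$. Let $U$ consist of $k-1$ points on a circle around the origin, and argue in the same way. Now $D_k$ vanishes identically, so $X_1(w)$ must be returned exactly. □

For labeled points $X^+\uplus X^-$ with at least $2k$ points in each class, define the *relaxed perceptron loss* of the hyperplane $\langle w,\cdot\rangle=t$ as
$$E_\gamma(w,t):=\#\{p\in X^-:\langle w,p\rangle\ge t-\gamma D_k(w,X^-)\}+\#\{p\in X^+:\langle w,p\rangle\le t+\gamma D_k(w,X^+)\}.$$

**Corollary 1.** *Let $2\le k\le c\gamma^{-(d+1)/2}$. Suppose that whenever $\min E_\gamma<k$, a 1-pass algorithm outputs a number in $[\min E_0,\min E_\gamma]$ with probability $9/10$. Then it uses $\Omega(k^{2/(d+1)-\eta}\gamma^{-(d-1)/2})$ bits. This remains true if $E_\gamma$ is defined with $D$ in place of $D_k$.*

*Proof.* Alice streams her subset of $U$ with positive labels. Let $h$ be $h_p$ shifted vertically by $\tau/2$ or by $-\tau/2$. Over each corner of $C$, Bob adds $k$ copies of a positive point $\tau/4$ above $h$ and $k$ copies of a negative point $\tau/4$ below $h$.

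A classifier with fewer than $k$ mistakes separates Bob's points. It therefore stays within $\tau/4$ of $h$ over $C$, and classifies $U$ as $h$ does. The relaxation moves points by less than $\tau/4$ relative to $h$, so it does not affect the loss of $h$. Both minima thus equal the number of Alice's points below $h$, which is less than $k$. Bob runs both continuations and subtracts the answers. □

## 4 Streaming Algorithms

Our basic operation deletes some points and doubles equally many others. This does little harm if, for every hyperplane, the change in the count on one side is at most about the number of points close to the hyperplane. Hyperplanes with few nearby points are the difficulty, since they impose almost exact constraints. Lemmas 3–5 show that all constraints can be controlled by about $\gamma^{-(d+1)/2}$ linear equations. Lemmas 6 and 7 derive a summary from this, which we then apply to the pieces of Lemma 1.

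In Lemmas 3–5, points lie in $[0,1)^d$ and slopes $a$ lie in $[0,1)^{d-1}$. We fix
$$\alpha=\tfrac{d+1}{2}+2\kappa,\qquad 0<\kappa\le\tfrac14 .$$

### Counting incidences

Fix a smooth even function $\varphi$ with $\mathbb 1_{[-1/2,1/2]}\le\varphi\le\mathbb 1_{[-1,1]}$. For probability measures $\mu$ on points and $\nu$ on hyperplanes with $|b|\le2d$, put
$$I_\delta:=\delta^{-1}\iint\varphi(z/\delta)\,d\mu\,d\nu .$$
Let $\mu[r]$ and $\nu[r]$ denote the largest mass of an axis-parallel cube of side $r$.

**Lemma 3.** *Fix $0<\sigma<1$. Suppose $\mu[r]\,\nu[r]\le A^2r^{d+1+2\sigma}$ for $\delta\le r\le1$. Then $I_\delta=O(A)$, and $|I_\delta-I_\Delta|=O(A\Delta^\sigma)$ for $\delta\le\Delta\le1$.*

*Proof.* Let $G(\xi)=\iint e^{i\xi z}\,d\mu\,d\nu$. We first show, by the double large sieve argument [6], that for dyadic $r\le1$,

$$\int_{1/(2r)\le|\xi|\le1/r}|G(\xi)|\,d\xi=O\!\left(r^{-(d+1)/2}\sqrt{\mu[r]\,\nu[r]}\right). \tag{2}$$

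Write $x=x_0+rx'$ and $a=a_0+ra'$, with $x_0,a_0\in r\mathbb Z^{d-1}$ and $x',a'\in[0,1)^{d-1}$. Then
$$\langle a,x\rangle=\langle a_0,x_0\rangle+r\langle(a',a_0),(x,x')\rangle .$$
Expand the exponential of the last term into monomials. Since $|\xi|r\le1$, the coefficients are dominated by a fixed summable sequence. Each monomial multiplies $\mu$ and $\nu$ by functions with values in $[0,1]$. So it suffices to prove (2) for submeasures of $\mu$ and $\nu$, with $\langle a_0,x_0\rangle$ in place of $\langle a,x\rangle$.

By the large sieve in each coordinate, the matrix $(e^{-i\xi\langle a_0,x_0\rangle})$ has norm $O(r^{-(d-1)/2})$. Let $\mu_{x_0}$ be the measure induced on $y$ by the column $x_0$, and define $\nu_{a_0}$ on $b$ in the same way. Then
$$|G(\xi)|=O(r^{-(d-1)/2})\Big(\sum_{x_0}|\hat\mu_{x_0}(\xi)|^2\Big)^{1/2}\Big(\sum_{a_0}|\hat\nu_{a_0}(\xi)|^2\Big)^{1/2}.$$
Plancherel's theorem for $\mu_{x_0}*\mathbb 1_{[0,r]}$ gives $\int_{|\xi|\le1/r}\sum_{x_0}|\hat\mu_{x_0}|^2=O(\mu[r]/r)$, and likewise for $\nu$. Cauchy–Schwarz now proves (2).

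The right side of (2) is $O(Ar^\sigma)$ for $r\ge\delta$, and $O(A\delta^\sigma(\delta/r)^{(d+1)/2})$ for $r<\delta$. Also $|G|\le1=O(A)$. We have
$$2\pi(I_\delta-I_\Delta)=\int\big(\hat\varphi(\delta\xi)-\hat\varphi(\Delta\xi)\big)G(\xi)\,d\xi,$$
and the multiplier is $O(\min\{\Delta|\xi|,\,1,\,(\delta|\xi|)^{-d-1}\})$. Summing over dyadic ranges gives the second claim. The first follows from $I_1\le1$. □

A *flag* is a pair $(p,h)$ with $z(p,h)=0$. It is determined by $(p,a)$. For a large integer $q$, put $a^{(j)}=q^{-j}\lfloor q^ja\rfloor$. An *$(i,j)$-box* is the set of all $(p,a)$ with given values of

$$\lfloor q^ix\rfloor,\qquad\lfloor q^ja\rfloor,\qquad\big\lfloor q^{i+j}\big(y-\langle a^{(j)},x\rangle\big)\big\rfloor . \tag{3}$$

To *rescale* a box, we take the three corresponding fractional parts as new coordinates $x,a,y$. This maps hyperplanes to hyperplanes and multiplies $z$ by $q^{i+j}$. The $(i+s,j)$-boxes inside it become the grid cubes of side $q^{-s}$ for the rescaled points.

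**Lemma 4.** *There is a constant $C_0$ such that the following holds for every integer $T\ge C_0$ and all $q\ge q_0(T)$. Let $\pi$ be a finitely supported probability measure on flags that gives every $(j,j)$-box mass at most $q^{3-2\alpha j}$, for $0\le j\le T$. Then its marginals on points and on hyperplanes satisfy*
$$(\mu\times\nu)\{|z|\le q^{-T}\}\ge q^{-T-C_0}.$$

*Proof.* Put $\beta=d+1+2\kappa$ and $t=\lceil(d+4)/\kappa\rceil$. We let $q\to\infty$ with $T$ fixed, and write $\lessapprox$ for inequalities up to a factor $q^{o(1)}$.

*Step 1: a uniform subset.* For $0\le i,j,s\le T$, consider the following partitions of the flags:

* the partition into $(i,j)$-boxes;
* its refinement by $a^{(j+t)}$;
* its refinement by the grid cube of side $q^{-s}$ containing the rescaled hyperplane.

There are $m=O_T(1)$ partitions, each with at most $N=q^{O_T(1)}$ parts. Discard all parts of mass below $1/(2mN)$. Classify the remaining flags by the masses of their $m$ parts, rounded to powers of two. Some class has mass $\omega\ge(\log q)^{-O_T(1)}$.

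From this class, repeatedly delete what remains of any part $F$ whose remaining mass is below $\omega\pi(F)/(2m)$. At most $\omega/2$ is deleted in total. Condition $\pi$ on what is left, at the cost of a factor $q^{o(1)}$. In each partition, all nonempty parts now have the same mass up to $q^{o(1)}$.

*Step 2: choosing a scale.* Let $q^{f(i,j)}$ be the number of nonempty $(i,j)$-boxes. Let $q^{g(i,j)}$ be the average number of values of $a^{(j+t)}$ in such a box. We find $i,j$, bounded independently of $T$, such that

$$g(i+t,j)\ge g(i,j)-1, \tag{4}$$

$$f(i+s,j+s)\ge f(i,j)+\beta s\qquad\text{for } 0\le s\le T-i. \tag{5}$$

For an offset $c\ge0$, let $F_c(j)=f(j+c,j)-\beta j$, where $0\le j\le T-c$. Then
$$F_c(0)\le dc,\qquad F_c(j)\ge2\kappa j-4,\qquad F_c(j+1)\le F_c(j)+2d .$$
The second inequality follows from $f(j+c,j)\ge f(j,j)$ and the hypothesis. The third holds because an $(i,j)$-box meets $O(q^{2d})$ of the $(i+1,j+1)$-boxes.

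For an integer $l\ge c$, let $j_l$ be the last $j$ with $F_c(j)\le2dl$. Then $j_l\le(dl+2)/\kappa$, and (5) holds at $(j_l+c,j_l)$. Moreover $j_{l+1}>j_l$, provided $j_l<T-c$.

Fix an integer $M>3d^2t/\kappa$, and take $T$ large in terms of $M$. Let $c$ range over $\{0,t,\dots,(M-1)t\}$ and $l$ over $[Mt,2Mt)$. This gives $M^2t$ distinct pairs $(c,j)$ satisfying (5), and they involve at most $3dMt/\kappa$ values of $j$.

By uniformity, $g(i+t,j)\le g(i,j)+o(1)$. Also $0\le g\le(d-1)t$. So for each $j$, at most $dt$ offsets violate (4). By the choice of $M$, some pair satisfies both conditions.

*Step 3: the marginals are spread out.* Condition on one nonempty $(i,j)$-box and rescale it. We again call the measure $\pi$ and its marginals $\mu,\nu$. Put $S=T-i-j\ge t$.

For $0\le s\le S$, the measures $\mu$ and $\nu$ are spread evenly, up to $q^{o(1)}$, over $N_s$ and $N'_s$ cubes of side $q^{-s}$, respectively. Let
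$$A_0^2=\max_{0\le s\le S}\frac{q^{\beta s}}{N_sN'_s}.$$
Then Lemma 3 applies down to scale $q^{-S}$, with $\sigma=\kappa$ and $A\lessapprox q^{\beta/2}A_0$.

We claim that $A_0\lessapprox q^{\beta/2}$. Let $s$ attain the maximum. The claim is clear if $s=0$, so let $s\ge1$. If a point cube and a hyperplane cube of side $q^{-s}$ share a flag, then $|z|=O(q^{-s})$ on their product. By the first claim of Lemma 3, the number of such pairs of cubes is $\lessapprox N_sN'_s\,q^{-s}q^{\beta/2}A_0$.

In the original coordinates, such a pair fixes $\lfloor q^{i+s}x\rfloor$ and $a^{(j+s)}$. It also confines $y-\langle a^{(j+s)},x\rangle$ to an interval of length $O(q^{-i-j-s})$. Its flags therefore lie in $O(q^s)$ of the $(i+s,j+s)$-boxes. By (5), each of these has conditional mass $\lessapprox q^{-\beta s}$. Adding up all the mass gives
$$1\lessapprox N_sN'_s\,q^{-\beta s}q^{\beta/2}A_0=q^{\beta/2}/A_0 .$$
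This proves the claim. Hence Lemma 3 applies with $A\lessapprox q^{d+2}$.

*Step 4: finding incidences.* Let $B$ be a cube of points and $\theta$ a cube of slopes, both of side $q^{-t}$. By (4) and uniformity,
$$\pi(B,\theta)\lessapprox q\,\mu(B)\,\pi(\theta).$$
For each $\theta$, group the cubes $B$ into $O(q^t)$ strips $W$ by the value of $\lfloor q^t(y_B-\langle a_\theta,x_B\rangle)\rfloor$, where subscripts denote lower corners. A point of $W$ and the hyperplane of a flag in $(W,\theta)$ satisfy $|z|=O(q^{-t})$. By Cauchy–Schwarz, the $\mu\times\nu$ measure of pairs this close is at least
$$\sum_{\theta,W}\mu(W)\,\pi(W,\theta)\ \gtrapprox\ \frac1q\sum_{\theta,W}\frac{\pi(W,\theta)^2}{\pi(\theta)}\ \gtrapprox\ q^{-1-t}.$$

So $I_\Delta\gtrapprox q^{-1}$ for some $\Delta=\Theta(q^{-t})$. By Lemma 3, $|I_{q^{-S}}-I_\Delta|\lessapprox q^{d+2-\kappa t}\le q^{-2}$. Hence $I_{q^{-S}}\gtrapprox q^{-1}$.

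The chosen box has mass $\gtrapprox q^{-d(i+j)}$. Undoing the rescaling, the probability in the statement is $\gtrapprox q^{-T-1-2d(i+j)}$. Since $i$ and $j$ are bounded independently of $T$, the lemma follows. □

### Few equations control all halfspaces

Fix $\gamma$ and a multiset $P$. For a hyperplane $h$, let
$$m_h:=\#\{p\in P:|z(p,h)|\le\gamma\}.$$
A vector $s\in\mathbb R^P$ is *admissible* for $h$ if each entry $s(p)$ is $0$ or $\operatorname{sign}z(p,h)$, with $s(p)=0$ when $|z|\le\gamma$ and $s(p)\neq0$ when $|z|>2\gamma$.

**Lemma 5.** *Let $|P|\le N$ with $N\ge 3$, let $H$ be a finite set of hyperplanes, let $0<\epsilon\le1$, and let $\gamma\le1$ be a power of two. There is a family of $O\big((\log N)^{O(1)}(\epsilon\gamma)^{-\alpha}\big)$ subsets of $P$ with the following property. Every $h\in H$ has an admissible vector within Euclidean distance $\epsilon m_h$ of the span of their indicator vectors.*

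*Proof.* Fix an integer $T\ge C_0$ with $2\kappa T\ge C_0+3$. Let $q=O(\log N)$ be a power of two that exceeds both $1+\log_2N$ and a large constant. Put $\rho=q^{-T}$.

We prove the bound $\Lambda(\epsilon\gamma)^{-\alpha}$, for a suitable $\Lambda=q^{O(1)}$, by induction on $1/\gamma$ and for all $P,H,\epsilon$ at once.

If $\gamma\ge\rho^2$, take the cells of a grid of side $\gamma/d$. Every $h$ has an admissible vector that is constant on each cell, and there are $q^{O(1)}$ cells. So assume $\gamma<\rho^2$.

*Step 1: local density.* Call a dyadic cube $B$ of side $v\in[\gamma,\rho]$ *$\lambda$-rich* if $P\cap B$ carries a measure $\mu_B$ of total mass $v^\alpha$ that gives

* mass at most $1/\lambda$ to each element of $P$, and
* mass at most $u^\alpha$ to each dyadic cube of side $u\ge\gamma$.

Let $\lambda(p)$ be the largest $\lambda$ for which $p$ lies in a $\lambda$-rich cube. Then $\gamma^{-\alpha}\le\lambda(p)\le N\gamma^{-\alpha}$. We claim that

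$$\#\{p:\lambda(p)\le\lambda\}\le\lambda\rho^{-d}. \tag{6}$$

For $\lambda'>\lambda$, take a measure on $P$ of maximum mass that gives at most $1/\lambda'$ to each element and at most $v^\alpha$ to each dyadic cube of side $v\in[\gamma,\rho]$. A cube whose constraint is tight is $\lambda'$-rich. Hence every $p$ with $\lambda(p)\le\lambda$ has mass exactly $1/\lambda'$. The total mass is at most $\rho^{-d}$. Letting $\lambda'\to\lambda$ proves (6).

*Step 2: bad pairs carry little mass.* Call $(p,h)\in P\times H$ *bad* if
$$|z(p,h)|\le(d+1)\rho^2\qquad\text{and}\qquad m_h<q^{-C_0-3}\gamma\lambda(p).$$
We use three families of *blocks* in $P\times H$. Each block has a *scale* $v$.

1. The pairs whose point lies in a given dyadic cube of side $v\in[\gamma,1]$.
2. The pairs whose hyperplane lies in a given dyadic cube of side $v\in[\gamma,1]$.
3. For $j\le T$, the pairs for which $(p,a)$ has given $(0,0)$-, $(1,1)$-, …, $(j,j)$-boxes. Here $v=q^{-2j}$.

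Every block is a product of a set of points and a set of hyperplanes. Within each family, any two blocks are nested or disjoint.

Let $\pi$ be a measure on the bad pairs of maximum total mass, subject to every block having mass at most $v^\alpha$. We claim that its total mass is below $1/q$.

Suppose not. Then for some $\lambda$, the pairs with $\lambda\le\lambda(p)<2\lambda$ have mass at least $q^{-2}$. Condition on them, and let $\mu,\nu$ be the marginals. Each block now has mass at most $q^2v^\alpha$.

Turn each pair into a flag by shifting its hyperplane vertically by at most $(d+1)\rho^2$. By (3), a $(j,j)$-box meets at most two $(j',j')$-boxes for each $j'<j$. It is therefore covered by $2^T\le q$ blocks of scale $q^{-2j}$. So Lemma 4 applies, and for the unshifted hyperplanes it gives
$$(\mu\times\nu)\{|z|\le2\rho\}\ge q^{-C_0}\rho .$$

The maximal $\lambda$-rich cubes $B$ are disjoint and cover the support of $\mu$. Writing $v_B$ for their sides, define
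$$\mu'=\sum_B\mu(B)\,v_B^{-\alpha}\,\mu_B .$$
This probability measure gives at most $q^2/\lambda$ to each element of $P$, and at most $q^2v^\alpha$ to each dyadic cube of side $v\ge\gamma$. It agrees with $\mu$ on dyadic cubes of side $\rho$. Hence $I_\Delta(\mu',\nu)=\Omega(q^{-C_0})$ for $\Delta=2(d+2)\rho$.

Apply Lemma 3 with $\sigma=2\kappa$ and $A=O(q^2)$. The error is $O(q^{2-2\kappa T})=O(q^{-C_0-1})$, so $I_\gamma(\mu',\nu)=\Omega(q^{-C_0})$. Thus some $h$ in the support of $\nu$ has
$$m_h=\Omega(q^{-C_0-2}\gamma\lambda).$$
But $h$ forms a bad pair with a point satisfying $\lambda(p)<2\lambda$. For large $q$ this is a contradiction, and the claim is proved.

*Step 3: recursion.* By maximality of $\pi$, every bad pair lies in a block whose constraint is tight. Select the maximal tight blocks of each family. They cover all bad pairs, and by Step 2 their scales satisfy

$$\sum v^\alpha\le3/q. \tag{7}$$

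Partition $P\times H$ by taking, in this order, the selected blocks of families 1, 2 and 3, and then all blocks of family 3 with $j=T$. From each block remove the pairs already taken. Every part is still a product. We treat the parts separately and concatenate the resulting vectors.

A part coming from a selected block of family 1 or 3 rescales to an instance of the lemma with $\gamma/v$ in place of $\gamma$.

For family 2, let $(a_0,b_0)$ be the lower corner of the cube. Use $(y-\langle a_0,x\rangle-b_0)/v$ as the new height and $(a-a_0)/v$ as the new slope. Points with new height below $-1$, or at least $d+1$, have $|z|>\gamma$ and a sign independent of $h$. Two subsets take care of them. The remaining points form $d+2$ instances with parameter $\gamma/v$.

By (7), all selected scales are less than $1$, so we may apply the induction hypothesis with $\epsilon/2$. The instances containing a given $h$ have disjoint point sets, so their errors sum to at most $\epsilon m_h/2$. The number of subsets used is at most
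$$(d+4)\,2^\alpha\Lambda(\epsilon\gamma)^{-\alpha}\sum v^\alpha\le\tfrac12\Lambda(\epsilon\gamma)^{-\alpha}.$$

*Step 4: the remaining parts.* There are $q^{O(1)}$ remaining parts $P'\times H'$, and none contains a bad pair. For $h\in H'$, the value $z(p,h)$ varies by at most $d\rho^2$ over $P'$. If $|z|>(d+1)\rho^2$ somewhere on $P'$, then one of $\pm\mathbb 1_{P'}$ is admissible. We add $P'$ to the family to cover this case.

Otherwise every $p\in P'$ has $\lambda(p)\le q^{C_0+3}m_h/\gamma$. By (6),
$$|P'|\le q^{O(1)}m_h/\gamma .$$
Let $r$ be a parameter. If $|P'|\le r$, add all singletons, which gives no error. If $|P'|>r$, add the at most $r$ sets from the packing theorem. The admissible vector $\mathbb 1[z>\gamma]-\mathbb 1[z<-\gamma]$ is then approximated with error
$$O\big(\sqrt{|P'|\,r^{-1/d}}\big)=O\big(|P'|\,r^{-(d+1)/(2d)}\big).$$
For a suitable $r=q^{O(1)}(\epsilon\gamma)^{-2d/(d+1)}$, these errors sum to at most $\epsilon m_h/2$.

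Since $2d/(d+1)<\alpha$, this step uses $q^{O(1)}(\epsilon\gamma)^{-\alpha}$ subsets. The factor $q^{O(1)}$ does not depend on $\Lambda$, so we may choose $\Lambda$ to be at least twice as large. This closes the induction. □

### Constructing the summary

We now apply Beck's partial coloring method [5]. In the next two lemmas, $\alpha$ is any constant larger than $(d+1)/2$.

**Lemma 6.** *Let $P$ consist of $N$ points of $\mathbb R^d$, with $N$ sufficiently large. One can delete at least $N/8$ points and double equally many others so that the resulting multiset $P'$ satisfies*
$$|P'_j(w)-P_j(w)|\le N^{-1/\alpha}D(w,P)\qquad\text{for all } j \text{ and } w.$$

*Proof.* The statement is affinely invariant, and only directions parallel to the affine hull of $P$ matter. By John's theorem we may assume that $P\subset[0,1/2]^d$ and that $D(w,P)=\Omega(\|w\|_2)$ for these directions. Let $\gamma=\Theta(N^{-1/\alpha})$ be a power of two, with a small implicit constant.

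Up to scaling and the $O(1)$ symmetries of the cube, every direction is $(-a,1)$ with $a\in[0,1]^{d-1}$. For each symmetry, take the hyperplanes with coefficients in $\gamma\mathbb Z$, slope in $[0,1)^{d-1}$ and $|b|\le d$. Apply Lemma 5 to them with $\epsilon=1/\ln N$ and an exponent smaller than $\alpha$. Together with $P$ itself, this gives a family $\mathcal F$ of $o(N/\log N)$ sets. Each of the $N^{O(1)}$ hyperplanes has an admissible vector $s_h$ that differs from an element of the span by a vector $e_h$ with $\|e_h\|_2\le\epsilon m_h$.

By Hoeffding's inequality, at least half of the vectors in $\{\pm1\}^P$ have inner product of absolute value at most $m_h$ with every $e_h$. Among these, at least $2^{N-1}/(N+1)^{|\mathcal F|}=2^{N-o(N)}$ have the same sums over all sets of $\mathcal F$. Two of them differ in at least $N/4$ positions.

Let $\chi\in\{-1,0,1\}^P$ be half their difference. Then $\sum_p\chi(p)=0$ and $|\langle\chi,s_h\rangle|\le m_h$. Let $P'$ contain each $p$ with multiplicity $1+\chi(p)$.

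The sum of $(1+s_h)/2$ over $P$ lies between
$$\#\{p\in P:z>2\gamma\}+m_h/2\qquad\text{and}\qquad\#\{p\in P:z\ge-2\gamma\}-m_h/2 .$$
The sum over $P'$ differs from it by at most $m_h/2$. Hence
$$\#\{p\in P':z>2\gamma\}\le\#\{p\in P:z\ge-2\gamma\},$$
and the same holds with $P$ and $P'$ exchanged. Rounding the coefficients extends both inequalities to every hyperplane meeting the cube, with $(d+2)\gamma$ in place of $2\gamma$. Therefore $|P'_j(w)-P_j(w)|=O(\gamma\|w\|_2)$. □

**Lemma 7.** *For every finite multiset $Y$, every $k\ge1$ and every $0<\epsilon\le1$, there is a multiset $Q$ of points of $Y$ of size $O(\epsilon^{-\alpha}\log^{\alpha+1}(2k))$ such that*
$$|Q_j(w)-Y_j(w)|\le\epsilon D(w,Y)\qquad\text{for all } w \text{ and } j\le k .$$
*If $|Y|\le k$, then $|Q|=|Y|$.*

*Proof.* Let $J=\lceil\log_2k\rceil$. We keep points in levels $0,\dots,J$, where a point in level $i$ stands for $2^i$ copies. Initially all points are in level $0$.

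Process the levels in increasing order. While the current level holds more than $N_1$ points, apply Lemma 6 to it and move the doubled points up one level. In level $J$, leave them in place, since multiplicities beyond $k$ do not affect the $k$ largest values. If $|Y|\le k$, level $J$ holds at most one point, so the total multiplicity is preserved.

Each application removes at least an eighth of the current level. By Fact 1, the errors within a level are bounded by a geometric series with sum $O(N_1^{-1/\alpha})D(w,Y)$. It therefore suffices to take $N_1=O(((J+1)/\epsilon)^\alpha)$. □

To complete the proof of Theorems 1 and 2, we decompose the input around its depth region.

*Proof of Theorems 1 and 2.* We first construct the summaries offline. If $n\le(d+1)k$, keep all points. Otherwise let
$$K=\{p:\langle w,p\rangle\le X_k(w)\text{ for all }w\}.$$
Each defining halfspace omits fewer than $k$ points of $X$. By Helly's theorem, the compact convex set $K$ is nonempty. Moreover $h_K(w)\le X_k(w)$, and so $D(w,K)\le D_k(w,X)$.

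An open halfspace $G$ disjoint from $K$ contains at most $dk$ points of $X$. Indeed, by Helly's theorem, $\operatorname{conv}(X\cap G)$ already misses the intersection of at most $d$ defining halfspaces.

In particular, only $O(k)$ points lie outside the affine hull of $K$. We keep them and work inside this hull, where a smaller dimension only improves the bounds. If $K$ is a single point, we keep its copies and are done. Otherwise, by John's theorem, we may assume $\mathbb B\subseteq K\subseteq d\,\mathbb B$.

*Complete approximations.* Only $O(k)$ points lie outside the cube circumscribed about $d\,\mathbb B$. Keep them. The remaining points $Y$ satisfy $D(w,Y)=O(D_k(w,X))$. Apply Lemma 7 to $Y$, with $\epsilon=\Theta(\gamma)$ and with $n$ in place of $k$. By Fact 1, this gives a complete approximation of size $O(k+\gamma^{-\alpha}\log^{\alpha+1}n)$.

*The $k$ largest values.* Put
$$\epsilon=\max\{\gamma,\,k^{-2/(d+1)}\},\qquad\delta=\delta_0\gamma/\epsilon .$$
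The summary $Q$ consists of three parts.

1. All points outside $K+\delta\mathbb B$. By outer approximation, there are $O(k\delta^{-(d-1)/2})$ of them.
2. For each piece of Lemma 1, the summary of its input points given by Lemma 7.
3. A kernel of $X\cap K$ with error $\gamma$, each point repeated $k$ times.

For $\alpha$ close enough to $(d+1)/2$, the size is
$$O\!\left(\Big(\frac\epsilon\gamma\Big)^{\frac{d-1}2}\big(k+\epsilon^{-\alpha}\log^{\alpha+1}(2k)\big)+\gamma^{-\frac{d-1}2}\right)=O\!\left(k+k^{\frac2{d+1}+\eta}\gamma^{-\frac{d-1}2}\right).$$

To check correctness, fix $w$ and $j\le k$. Put $t=h_K(w)$ and $\Delta=\gamma D(w,K)$. Let $X'$ consist of all points kept unchanged, together with the input points of all pieces that reach height $t$ in direction $w$. Let $Q'$ be the corresponding part of $Q$. By Lemma 1, each of these pieces has extent at most $5\delta D(w,K)$. Since $5\delta\epsilon\le\gamma$, Fact 1 gives $|Q'_j(w)-X'_j(w)|\le\Delta$.

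All other points of $X$ and $Q$ have height at most $t$, and $t\le X_j(w)$. Therefore
$$Q_j(w)\le\max\{Q'_j(w),t\}\le X_j(w)+\Delta .$$
If $X_j(w)=X'_j(w)$, then also $Q_j(w)\ge Q'_j(w)\ge X_j(w)-\Delta$. If not, then $X_j(w)=t$ and some point of $X\cap K$ has height $t$. In that case the kernel supplies $k$ points of height at least $t-\Delta$. So $Q$ is a $(k,\gamma)$-approximation.

*Streaming.* We use the merge-and-reduce scheme, as in [2], with $n$ known in advance. Let $L=\lceil\log_2n\rceil$ and $\gamma'=\gamma/(3L)$. Keep at most one summary for each block length $2^i$. Whenever two summaries have the same block length, replace their union $Z$ by an offline approximation with parameter $\gamma'$, or keep $Z$ if $|Z|\le(d+1)k$. The output is the union of the stored summaries.

Suppose summaries at level $i$ have error at most $e_iD_k(w,X)$, where $X$ is the whole stream. Then $D_k(w,Z)\le(1+2e_i)D_k(w,X)$. So we may take $e_0=0$ and $e_{i+1}=e_i+\gamma'(1+2e_i)$, which gives $e_L\le\gamma$.

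Each reduction can be found within the stated space by exhaustive search over multiplicities, which need not exceed $n$. To test a candidate, consider the arrangement formed by the hyperplanes $(p-p')^\perp$ for distinct $p,p'\in Z$ and by the coordinate hyperplanes. All order statistics are linear on each of its cones, so it suffices to test its rays one at a time. □

The bounds carry over to the perceptron loss.

**Corollary 2.** *There is a deterministic 1-pass algorithm with the space bound of Theorem 1 that, whenever $\min E_\gamma<k$, outputs a hyperplane $(w,t)$ and an integer $e$ with $E_0(w,t)\le e\le\min E_\gamma$.*

*Proof.* Compute a $(k,\gamma/8)$-approximation of each class. The trimmed extents of the summaries are within a factor $1\pm1/4$ of the true ones. Let $\hat E$ be the loss $E_{\gamma/4}$ evaluated on the summaries. For every hyperplane,
$$\min\{k,E_0\}\le\min\{k,\hat E\}\le E_\gamma .$$
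Output a minimizer of $\hat E$ and its value. □

## 5 Conclusion and Discussion

For $k$ up to about $\gamma^{-(d+1)/2}$, tolerating $k$ outliers or $k$ misclassified points multiplies the space of an extent sketch by $k^{2/(d+1)+o(1)}$, where peeling pays a factor $k$. Beyond this threshold the cost is essentially $k$, and the summary can then preserve every rank and every monotone loss. The summaries are explicit point sets, and their perturbation scale ignores the outliers.

Three limitations remain. Our upper and lower bounds differ by a factor $k^{o(1)}$, and by logarithmic factors in streams. The reduction step uses exhaustive search, so the results bound space but do not give polynomial update time. Finally, merge-and-reduce does not support deletions, and we do not know the right exponent for exact ranks in insertion/deletion streams.
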